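# Approximating immanants of well-conditioned positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the immanant, indexed by a partition $\lambda$ of $n$, of an $n\times n$ Hermitian matrix with eigenvalues in $[1,\kappa]$, where $\kappa$ is fixed. For $\kappa<2$ we construct a fully polynomial randomized approximation scheme (FPRAS) that works for all $\lambda$. For any fixed $\kappa$ and $\rho<1$ we construct one that works whenever $\kappa(\kappa-1)\lambda_1\le\rho n$. Conversely, for any polynomial time computable sequence of partitions with $\lambda_1\ge\alpha n$, where $\alpha>0$ is fixed, approximation within an exponential factor is NP-hard if $\kappa>1+1/\alpha$.

## 1. Introduction and main results

A partition $\lambda=(\lambda_1\ge\lambda_2\ge\dots)$ of $n$ determines an irreducible character $\chi_\lambda$ of the symmetric group $S_n$, and with it the *immanant*
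$$\operatorname{Imm}_\lambda A=\sum_{\sigma\in S_n}\chi_\lambda(\sigma)\prod_{i=1}^n a_{i\sigma(i)}$$
of an $n\times n$ matrix $A=(a_{ij})$. The partitions $(n)$ and $(1,\dots,1)$ give the permanent and the determinant. Curticapean [Cu21] proved that exact computation is #P-hard once the number of boxes outside the first column of the Young diagram grows polynomially in $n$. By interpolation, this remains so on every non-empty open set of Hermitian matrices.

For positive semidefinite $A$ all immanants are non-negative, and one may hope to approximate them. The permanent has been studied in detail. Following [A+17] and [Me23], the best factor achievable in polynomial time, unless P = NP, was found to be $e^{(\gamma+o(1))n}$, where $\gamma$ is Euler's constant [E+24], [AE26]. On the other hand, Barvinok [Ba20] wrote the permanent of a matrix with eigenvalues in $[1,2]$ as a log-concave integral. This gives an *FPRAS*: a randomized algorithm that attains relative error $\epsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$. We are not aware of a comparable result for general immanants.

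Let $\mathcal P_n(\kappa)$ be the set of $n\times n$ Hermitian matrices with all eigenvalues in $[1,\kappa]$. Our main results are as follows.

**(1.1) Theorem.** *Fix $1<\kappa<2$. There is an FPRAS for $\operatorname{Imm}_\lambda A$ whose input is an arbitrary partition $\lambda$ of $n$ and an arbitrary $A\in\mathcal P_n(\kappa)$.*

**(1.2) Theorem.** *Fix $\kappa>1$ and $0<\rho<1$. There is an FPRAS for $\operatorname{Imm}_\lambda A$ whose input is a matrix $A\in\mathcal P_n(\kappa)$ and a partition $\lambda$ of $n$ such that*
$$\kappa(\kappa-1)\lambda_1\le\rho n.$$

**(1.3) Theorem.** *Fix $0<\alpha\le1$ and $\kappa>1+1/\alpha$. Let $\lambda(n)$ be partitions of $n$, computable in time polynomial in $n$, with $\lambda_1(n)\ge\alpha n$ for all large $n$. Then, for some $c=c(\alpha,\kappa)>0$, it is NP-hard to approximate $\operatorname{Imm}_{\lambda(n)}A$ for $A\in\mathcal P_n(\kappa)$ within a factor of $e^{cn}$.*

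The case $\alpha=1$ shows that the constant $2$ in Theorem 1.1 cannot be increased unless NP = RP. We also obtain a dichotomy. While exact computation is governed by the first column of the diagram, approximation on well-conditioned matrices is governed by the first row.

**(1.4) Corollary.** *Assume NP $\ne$ RP. Let $\lambda(n)$ be partitions of $n$, computable in time polynomial in $n$, such that $\lambda_1(n)/n\to\alpha$. Then $\operatorname{Imm}_{\lambda(n)}$ has an FPRAS on $\mathcal P_n(\kappa)$ for every fixed $\kappa$ if and only if $\alpha=0$.*

The exponents in the running times depend on $\kappa$ and $\rho$. Theorem 1.1 does not include the endpoint $\kappa=2$, which [Ba20] covers for the permanent. For a given $0<\alpha<1$, our bounds leave the exact threshold in $\kappa$ open.

**(1.5) The method.** We write the immanant as a Gaussian integral of a coefficient of a *mixed determinant*, which has one argument for each column of the diagram. The columns are treated in three ways.

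- Columns of length one produce the factors $1+|z_i|^2$ that appear in [Ba20].
- A bounded number of the longest columns are summed over by a Markov chain.
- All other columns are merged into one determinant with random multipliers, as in the estimators of [GG81] and [Ba99].

On a convex set carrying almost all of the mass, the integrand is log-concave up to a factor of $O(n)$. This is enough for the algorithm of Applegate and Kannan [AK91].

We write $|X|$ for the Euclidean (Frobenius) norm, $\|X\|$ for the operator norm, $X[S]$ for a principal submatrix, and $X\preceq Y$ if $Y-X$ is positive semidefinite. A standard Gaussian is complex, with density $\pi^{-1}e^{-|\zeta|^2}$. The coefficient of $\xi^m$ in a polynomial $P$ is $[\xi^m]P$. Finally,
$$d_\lambda(A)=\operatorname{Imm}_\lambda A/\chi_\lambda(\mathrm{id}).$$
The denominator is given by the hook length formula, so it suffices to work with $d_\lambda$.

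## 2. The integral formula

**(2.1) One matrix for each column.** Let $\lambda'_j$ be the length of the $j$-th column of the diagram. We denote the box in row $c$ and column $j$ by $b=(c,j)$ and write $j=j(b)$. Let $\mathcal R$ and $\mathcal C$ be the groups of permutations of the boxes that preserve every row and every column, respectively. For $n\times n$ matrices $A_1,\dots,A_{\lambda_1}$, let
$$Z(A_1,\dots,A_{\lambda_1})=\sum_\pi\ \sum_{r\in\mathcal R,\ q\in\mathcal C}\operatorname{sgn}q\ \prod_b\bigl(A_{j(b)}\bigr)_{\pi(b),\,\pi(qrb)},$$
where $\pi$ ranges over the bijections from the boxes to $\{1,\dots,n\}$. Clearly, $Z$ is homogeneous of degree $\lambda'_j$ in $A_j$.

**(2.2) Lemma.** *We have $Z(A,\dots,A)=n!\,d_\lambda(A)$. If $0\preceq A_j\preceq A_j'$ for all $j$, then*
$$0\le Z(A_1,\dots,A_{\lambda_1})\le Z(A'_1,\dots,A'_{\lambda_1}).$$

*Proof.* The Young symmetrizer $\sum(\operatorname{sgn}q)\,qr$ lies in the block of the group algebra indexed by $\lambda$. The sum of its $n!$ conjugates is central, and hence is a multiple of $\sum\chi_\lambda(\sigma)\sigma$. Its coefficient at the identity is $n!$. This proves the first claim.

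Consider the tensor product of copies of $\mathbb C^n$, one for each box. Its standard basis $e_\phi$ is indexed by the maps $\phi$ from the boxes to $\{1,\dots,n\}$. Define
$$Re_\phi=\sum_{r\in\mathcal R}e_{\phi r},\qquad Ce_\phi=\sum_{q\in\mathcal C}(\operatorname{sgn}q)\,e_{\phi q},\qquad \mathbf A=\bigotimes_bA_{j(b)},$$
and let $\Pi$ be the orthogonal projection onto the span of the $e_\pi$ with $\pi$ bijective. The operators $R$ and $C$ are positive semidefinite and commute with $\Pi$. Moreover, $C$ commutes with $\mathbf A$ and $C^2=|\mathcal C|\,C$. Therefore
$$Z=\operatorname{tr}(\Pi\mathbf ARC)=|\mathcal C|^{-1}\operatorname{tr}(\mathbf A\cdot CRC\,\Pi).$$
Since $CRC\,\Pi\succeq0$ and tensor products of positive semidefinite matrices are monotone, the second claim follows. ∎

**(2.3) The formula.** The *mixed determinant* of $n\times n$ matrices is
$$M(H_0,\dots,H_K)=\sum\prod_{j=0}^K\det H_j[S_j].$$
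The sum is over ordered partitions of $\{1,\dots,n\}$ into possibly empty sets $S_0,\dots,S_K$, and the empty determinant is $1$. If $D$ is diagonal, then
$$M(H_0+D,H_1,\dots,H_K)=M(D,H_0,H_1,\dots,H_K).\tag{2.3.1}$$
As $M$ is symmetric, a diagonal summand can be moved from any argument to any other.

Let $A=I+B$ and $B=LL^*$, where $L$ is an $n\times d$ matrix. Let $g$ be a $d\times\lambda_1'$ matrix of independent standard Gaussians and let $z=Lg$. Let $W_j$ consist of the first $\lambda'_j$ columns of $z$, and put
$$G_j=W_jW_j^*,\qquad D=\operatorname{diag}\bigl(1+|z_{11}|^2,\dots,1+|z_{n1}|^2\bigr).$$
Choose an integer $0\le m\le\lambda_1-\lambda_2$ and set
$$p=\lambda_1-m,\qquad N=n-m.$$
Thus the last $m$ columns of the diagram have length one, and the first $p$ columns contain $N$ boxes. For $\tau\ge0$, let $Z_\tau$ be the value of $Z$ when $A_j=\tau I+B$ for $j\le p$ and $A_j=A$ for $j>p$. In particular, $Z_1=n!\,d_\lambda(A)$.

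**(2.4) Lemma.** *We have*
$$Z_\tau=m!\int_0^\infty e^{-t}\ \mathbf E\,[\xi^m]\,M(\tau tI+\xi D,\,G_1,\dots,G_p)\,dt.$$

*Proof.* Let $\tau_j=\tau$ for $j\le p$ and $\tau_j=1$ for $j>p$. With new independent standard Gaussians $h_{ic}$, put $y_{i,(c,j)}=z_{ic}+\sqrt{\tau_j}\,h_{ic}$. Summing over ordered partitions with $|S_j|=\lambda_j'$, we get
$$\sum_{(S_j)}\prod_j\Bigl|\det\bigl(y_{i,(c,j)}\bigr)_{i\in S_j,\ c\le\lambda_j'}\Bigr|^2=\sum_\pi\sum_{q\in\mathcal C}\operatorname{sgn}q\prod_by_{\pi(b),b}\,\overline{y_{\pi(qb),b}}.\tag{2.4.1}$$
We apply the Wick formula on the right. Variables from different rows of the diagram are independent, so the pairings that contribute are $b\mapsto rb$ with $r\in\mathcal R$. The variables $h$ contribute to a pair only if $qrb=b$, which forces $rb=b$. Hence the covariance of a pair is the entry of $\tau_{j(b)}I+B$ in position $(\pi(b),\pi(qrb))$, and the expectation of (2.4.1) is $Z_\tau$.

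On the left we first average over $h$. The factors are independent given $z$. Expanding the determinant by rows, we see that the $j$-th factor has mean
$$\sum_{J_j\subset S_j}\tau_j^{|S_j\setminus J_j|}\,|S_j\setminus J_j|!\ \det G_j[J_j].$$
Indeed, only the components of the $k=|S_j\setminus J_j|$ Gaussian rows orthogonal to the other rows matter, and $\mathbf E|\det|^2=k!$ for a $k\times k$ standard Gaussian matrix. For $j>p$ and $S_j=\{i\}$, the mean is $D_{ii}$.

Fix $J_1,\dots,J_p$ and the union $S_*$ of the last $m$ sets $S_j$. Suppose that $v$ indices remain. They can be distributed among the first $p$ columns in $v!/\prod_j(\lambda'_j-|J_j|)!$ ways, and $S_*$ can be ordered in $m!$ ways. The total contribution is
$$m!\ v!\,\tau^v\prod_{i\in S_*}D_{ii}\prod_{j\le p}\det G_j[J_j].$$
The restriction $|J_j|\le\lambda_j'$ can be dropped, since $\operatorname{rank}G_j\le\lambda'_j$. It remains to write $v!=\int_0^\infty e^{-t}t^v\,dt$. ∎

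**(2.5) Merging columns.** Let $K\le p$, and let $u_{ij}$, for $1\le i\le n$ and $K<j\le p$, be further independent standard Gaussians. Define a matrix $Y$, with one column for each box $(c,j)$ such that $K<j\le p$, by
$$Y_{i,(c,j)}=z_{ic}u_{ij}.$$
Then $YY^*=\sum_{K<j\le p}U_jG_jU_j^*$, where $U_j=\operatorname{diag}(u_{1j},\dots,u_{nj})$. When $\det(H+U_jG_jU_j^*)$ is expanded in products of complementary minors, only principal minors survive averaging over $U_j$. Applying this to all principal submatrices, for one $j$ at a time, we get
$$\mathbf E_u\,M(H+YY^*,G_1,\dots,G_K)=M(H,G_1,\dots,G_p).$$
Writing $x=(g,u)$, we conclude that
$$d_\lambda(A)=\frac{m!}{n!}\int_0^\infty e^{-t}\,\mathbf E\,\Phi(t,x)\,dt,\qquad \Phi(t,x)=[\xi^m]\,M(tI+\xi D+YY^*,G_1,\dots,G_K).\tag{2.5.1}$$
The function $\Phi$ is positive for $t>0$. It is a polynomial in $t$ of degree at most $n$ with non-negative coefficients. In real coordinates, it has degree at most $2n$ in $g$ and at most $2$ in each row $u_i$ of $u$.

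## 3. Mixed determinants

We say that $H$ is *accretive* if $H+H^*$ is positive definite. Principal submatrices and Schur complements of accretive matrices are accretive. The next lemma is a version of the stability theorem of Borcea and Brändén [BB08].

**(3.1) Lemma.** *Let $H_0,\dots,H_K$ be accretive and fix an index $i$. Let $M_j$ be the sum of the terms of $M(H_0,\dots,H_K)$ with $i\in S_j$, and let $M_-$ be the mixed determinant of the matrices with row and column $i$ deleted. Then $M_-\ne0$ and $\operatorname{Re}(M_j/M_-)>0$ for all $j$. In particular, $M(H_0,\dots,H_K)\neq0$.*

*Proof.* We use induction on $n$, the mixed determinant of empty matrices being $1$. Thus $M_-\ne0$. Next, $M_j$ is $(H_j)_{ii}$ times a mixed determinant of order $n-1$, in which $H_j$ is replaced by its Schur complement and the other matrices by their principal submatrices. Hence $M_j\ne0$.

Adding a number $w$ with $\operatorname{Re}w\ge0$ to $(H_j)_{ii}$ preserves the hypothesis and changes $M_j$ to $M_j+wM_-$. So this expression never vanishes, that is, $\operatorname{Re}(M_j/M_-)>0$. Finally, $M=\sum_jM_j$. ∎

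Part (2) of the following lemma extends Lemma 2.2 of [Ba20] to matrices.

**(3.2) Lemma.** *Let $T>0$, let $G_j=W_jW_j^*$, and write $M(H)=M(H,G_1,\dots,G_K)$.*

1. *If $H$ is positive definite and $Q$ is Hermitian, the polynomial $s\mapsto M(H+sQ)$ has only real roots.*
2. *Let $\psi(X)=\ln M(TI+XX^*)$. Then $\psi(X)-|X|^2/T$ is concave, and $\|\nabla\psi(X)\|\le T^{-1/2}$.*
3. *If $H\succeq TI$, then $\ln M(H)$ is Lipschitz in each $W_j$, with constant $\sqrt{(K+1)n/T}$.*

*Proof.* For a non-real $s$, choose $\omega$ with $\operatorname{Re}\omega>0$ and $\operatorname{Re}(\omega s)=0$. By (2.3.1), we can move a small positive multiple of $I$ from $H$ to each $G_j$. After multiplication by $\omega$, all arguments are accretive. Part (1) follows from Lemma 3.1.

By Part (1), $\ln M(H)$ is concave on the positive definite cone. Hence
$$P\longmapsto\ln M(TI+P)-(\operatorname{tr}P)/T$$
is concave for $P\succeq0$. It is also non-increasing in the order $\preceq$, because adding $P'\succeq0$ multiplies any principal minor of $TI+P$ by at most $e^{\operatorname{tr}P'/T}$. The map $X\mapsto XX^*$ is convex in this order, so the composition is concave.

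The gradient of $\ln\det(TI+XX^*)$ is $2(TI+XX^*)^{-1}X$. Its singular values have the form $2\sigma/(T+\sigma^2)\le T^{-1/2}$. The same applies to every principal minor, and $\nabla\psi$ is a convex combination of these gradients. This proves Part (2).

For Part (3), move $TI/(K+1)$ from $H$ to each $G_j$ and apply the same gradient estimate. The gradient has at most $n$ non-zero singular values. ∎

We now regard a partition $(S_0,\dots,S_K)$ as a coloring of the indices. The passage from non-vanishing to rapid mixing follows the idea of [A+21] and [C+21].

**(3.3) Lemma.** *Fix $K$ and $C\ge1$. Let $H_0\in\mathcal P_n(n^C)$ and $H_1,\dots,H_K\in\mathcal P_n(C)$. In time polynomial in $n$ and $1/\epsilon$, one can sample, within total variation distance $\epsilon$, a coloring with probability proportional to $\prod_j\det H_j[S_j]$. There is also an FPRAS for $M(H_0,\dots,H_K)$.*

*Proof.* Conditioning on the colors of some indices replaces the matrices by Schur complements of principal submatrices, which obey the same spectral bounds. In particular, under any conditioning, every free index takes every color with probability at least $n^{-O(1)}$.

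The *influence* of $i$ on $l\neq i$ is the largest total variation distance between the laws of the color of $l$, given two different colors of $i$. We use the following theorem of [F+22]. Suppose that, in every conditional distribution with $k\ge2$ free indices, the matrix of influences has spectral radius at most $\eta_k<k-1$. Then the Glauber dynamics has spectral gap at least
$$\frac1n\prod_{k=2}^n\Bigl(1-\frac{\eta_k}{k-1}\Bigr).\tag{3.3.1}$$

Fix a conditioning, a free index $i$ and colors $a,a'$. For $l\ne i$ and $j\ge1$, choose signs $\sigma_{lj}=\pm1$ and multiply row $l$ of $H_j$ by $1+s\sigma_{lj}/C$. For complex $|s|<1$, the matrices remain accretive. By Lemma 3.1, $\ln(M_a/M_{a'})$ maps the unit disc into the strip $|\operatorname{Im}w|<\pi$, and it is real at $0$. By the Schwarz lemma, its derivative at $0$ has modulus at most $4$. Choosing the signs appropriately, we obtain
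$$\sum_{l\ne i}\sum_{j\ge1}\bigl|\Pr(l\in S_j\mid i\in S_a)-\Pr(l\in S_j\mid i\in S_{a'})\bigr|\le4C.$$
Hence the row sums of the matrix of influences are at most $4C(K+1)^2$. They are also at most $(k-1)(1-n^{-O(1)})$. Therefore (3.3.1) is at least $n^{-O(1)}$.

Every coloring has probability at least $n^{-O(n)}$, so the dynamics mixes in polynomial time, and does so under any conditioning. Estimating successive conditional probabilities, we approximate the probability of one fixed coloring, and hence $M$. ∎

## 4. Proofs of Theorems 1.1 and 1.2

Let $A\in\mathcal P_n(\kappa)$ and let $L=(A-I)^{1/2}$, so that $\|L\|^2\le\kappa-1$. Implied constants depend only on $\kappa$ and $\rho$, and $n$ is assumed to be large.

**(4.1) The parameters.** Choose an absolute constant $C_0$ such that a standard Gaussian matrix with at most $n$ rows and columns has operator norm greater than $C_0\sqrt n$ with probability at most $e^{-10n}$. Let $C_1=1+\kappa C_0^2$. For $t>0$, define
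$$\Xi_t=\{0\}\quad\text{if }m=0,\qquad\Xi_t=\Bigl[\frac{tm}{C_1N},\ \infty\Bigr)\quad\text{if }m>0.$$
We choose $m$ and a constant $0<\delta\le1/4$ so that $N/n$ is bounded below by a positive constant and
$$(\kappa-1)\bigl(\xi+(1+\delta)(p+\delta N)\bigr)\le(1-\delta)(t+\xi)\quad\text{for all }\ t\ge\frac{(1-2\delta)N}\kappa,\ \ \xi\in\Xi_t.\tag{4.1.1}$$

In Theorem 1.2, we take $m=0$. Then $p=\lambda_1$ and $N=n$, and (4.1.1) holds for all sufficiently small $\delta$.

In Theorem 1.1, we take $\delta\le(2-\kappa)/2$ and
$$m=\min\bigl\{\lambda_1-\lambda_2,\ n-\lceil\gamma_0 n\rceil\bigr\},\qquad\gamma_0=\frac{2-\kappa}{32\kappa C_1}.$$
If $m=\lambda_1-\lambda_2$, each of the first $p$ columns has at least two boxes, so $p\le N/2$. Since $\kappa(\kappa-1)<2$, inequality (4.1.1) holds for all sufficiently small $\delta$. Otherwise, $p\le N\le2\gamma_0 n$ and $\xi\ge n/(4\kappa C_1)$. Then $(2-\kappa-\delta)\xi\ge2N$, which again gives (4.1.1).

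From now on the two theorems are proved together. Let
$$\theta=\frac{\delta}{8\kappa},\qquad K_0=\Bigl\lceil\frac{32\kappa\ln25}{\delta\theta}\Bigr\rceil,\qquad K=\min\{K_0,p\}.$$
Let $r=\lambda'_{K+1}$ if $K<p$, and $r=0$ otherwise. Thus $r\le N/K_0$.

**(4.2) The domain.** Let $\mathcal I=[(1-2\delta)N/\kappa,\ 3n]$, and let $\Omega$ be the set of $x=(g,u)$ such that
$$\|g\|\le C_0\sqrt n,\tag{4.2.1}$$
$$|u_i|^2\le p+\delta N\quad\text{for all }i,\tag{4.2.2}$$
$$\sum_{c\le r}|z_{ic}|^2\le\theta N\quad\text{for all }i.\tag{4.2.3}$$
This is a convex body that contains the unit ball and has diameter $O(n)$. For a fixed $t\in\mathcal I$, let
$$f(x)=\ln\Phi(t,x)-|x|^2.$$

**(4.3) Lemma.** *There is $\beta=\ln n+O(1)$ such that*
$$f\bigl(ax+(1-a)y\bigr)\ge af(x)+(1-a)f(y)+\frac\delta4\,a(1-a)|x-y|^2-\beta\tag{4.3.1}$$
*for all $x,y\in\Omega$ and $0\le a\le1$. If $x$ and $y$ have the same component $u$, condition (4.2.3) is not needed.*

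*Proof.* First we fix $\xi\in\Xi_t$. Put $T=t+\xi$ and
$$X(x)=\bigl[\sqrt\xi\operatorname{diag}(z_{11},\dots,z_{n1}),\ \ Y\bigr],$$
so that $tI+\xi D+YY^*=TI+XX^*$. We separate the two ways in which $x$ enters, by letting
$$F(x,w)=\ln M\bigl(TI+X(x)X(x)^*,\ G_1(w),\dots,G_K(w)\bigr).$$
By Lemma 3.2(3), $F$ is Lipschitz in $w$ with a constant $\Lambda=O(1)$.

Now we fix $w$ and move $x$ along a segment in $\Omega$ with constant velocity $\dot x=(\dot g,\dot u)$. We have $|\dot z|^2\le(\kappa-1)|\dot g|^2$ and $T\ge N/(2\kappa)$. By (4.2.2), (4.2.3) and (4.1.1),
$$|\dot X|^2\le\bigl(\xi+(1+\delta)(p+\delta N)\bigr)|\dot z|^2+(1+\delta^{-1})\theta N|\dot u|^2\le(1-\delta)T|\dot x|^2.$$
Condition (4.2.3) is used only in the term with $\dot u$.

The non-zero entries of $\ddot X$ are $2\dot z_{ic}\dot u_{ij}$, so its $i$-th row has norm at most $|\dot z_i|^2+|\dot u_i|^2$. By Lemma 3.2(2), every row of $\nabla\psi$ has norm at most $T^{-1/2}$, and the second derivative of $F(\cdot,w)$ along the segment is at most
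$$\frac{2|\dot X|^2}T+\frac{\kappa|\dot x|^2}{\sqrt T}\le(2-\delta)|\dot x|^2.$$
We use this with $w=ax+(1-a)y$, and then replace $F(x,w)$ by $F(x,x)$ and $F(y,w)$ by $F(y,y)$. For $f_\xi(x)=F(x,x)-|x|^2$, we get
$$\begin{aligned}f_\xi(w)-af_\xi(x)-(1-a)f_\xi(y)&\ge a(1-a)\Bigl(\frac\delta2|x-y|^2-2\Lambda|x-y|\Bigr)\\&\ge\frac\delta4\,a(1-a)|x-y|^2-\frac{\Lambda^2}\delta.\end{aligned}\tag{4.3.2}$$
If $m=0$, then $f=f_0$ and we are done.

If $m>0$, we compare the coefficient with the capacity, as in [Gu08]; scaling is used to a similar end in [Ba08]. Write
$$P(\xi)=M(tI+\xi D+YY^*,G_1,\dots,G_K)=\sum_{k=0}^n c_k\xi^k.$$
The coefficients are positive, and the roots are real by Lemma 3.2(1). By (4.2.1), we have $c_1/c_0\le(\operatorname{tr}D)/t\le C_1n/t$. Newton's inequalities give
$$\xi_*:=\frac{c_m}{c_{m+1}}\ge\frac{(m+1)t}{C_1N},$$
so $\xi_*\in\Xi_t$. Since the coefficients are log-concave, $c_m\xi_*^m$ is a largest term of $P(\xi_*)$. Hence
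$$\Phi=c_m\le\inf_{\xi\in\Xi_t}\xi^{-m}P(\xi)\le(n+1)\Phi.$$
Inequality (4.3.2) is preserved when we subtract $m\ln\xi$ from $f_\xi$ and take the infimum over $\Xi_t$. Thus (4.3.1) holds with $\beta=\Lambda^2/\delta+\ln(n+1)$. ∎

**(4.4) Lemma.** *For some constant $c>0$, the set $\mathcal I\times\Omega$ contributes all but an $e^{-cn}$ fraction of the integral (2.5.1).*

*Proof.* We use the probability measure with density proportional to $e^{-t-|x|^2}\Phi(t,x)$, and we check the conditions in turn.

*The variable $t$.* Let $\tau=1/(1+\delta)$. Since $A\preceq\kappa I$, we have
$$0\preceq\tau I+B\preceq\Bigl(1-\frac{1-\tau}\kappa\Bigr)A.$$
By Lemmas 2.4 and 2.2 and homogeneity,
$$\mathbf E\,e^{-\delta t}=\frac{\tau Z_\tau}{Z_1}\le\Bigl(1-\frac{1-\tau}\kappa\Bigr)^N\le e^{-\delta(1-\delta)N/\kappa}.$$
So $t<(1-2\delta)N/\kappa$ has probability at most $e^{-\delta^2N/\kappa}$. The law of $t$ is a mixture of the densities $e^{-t}t^v/v!$ with $v\le n$. Hence $\mathbf E\,e^{t/2}\le2^{n+1}$, and $t>3n$ has exponentially small probability.

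*Conditions (4.2.1) and (4.2.2).* By Gaussian hypercontractivity [Ja97] and Hölder's inequality, a polynomial $P$ of degree $k$ satisfies $\|P\|_2\le3^k\|P\|_1$. Consequently, if a probability measure has a polynomial density of degree $k$ relative to the Gaussian measure, it gives probability at most $3^k\sqrt q$ to any event of Gaussian probability $q$.

We apply this to the marginal law of $g$, with $k=2n$, and find that (4.2.1) fails with probability at most $9^ne^{-5n}$. We then apply it to the marginal law of $u_i$, with $k=2$. Since $u_i$ has at most $p\le N$ coordinates, the Gaussian probability of $|u_i|^2>p+\delta N$ is exponentially small. This settles (4.2.2).

*Condition (4.2.3).* Condition on a value $t\in\mathcal I$, on a value of $u$ satisfying (4.2.2), and on the event (4.2.1). The conditional density of $g$ is even and satisfies (4.3.1). Let $\ell$ be a real linear functional of norm at most $1$. The half-spaces $\ell\ge R$ and $\ell\le-R$ have equal probabilities and are at distance at least $2R$. Applying the Prékopa–Leindler inequality to the restrictions of the density to these half-spaces, we get
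$$\Pr\bigl(\ell(g)\ge R\bigr)\le e^{\beta-\delta R^2/4}.$$
The map $g\mapsto(z_{ic})_{c\le r}$ has norm at most $\sqrt\kappa$, and the unit sphere of $\mathbb C^r$ has a $1/2$-net with at most $25^r$ points. Hence (4.2.3) fails with probability at most
$$n\,25^r\exp\Bigl(\beta-\frac{\delta\theta N}{16\kappa}\Bigr)\le n\exp\Bigl(\beta-\frac{\delta\theta N}{32\kappa}\Bigr),$$
which is exponentially small. ∎

**(4.5) Computing the integrand.** Let $(t,x)\in\mathcal I\times\Omega$, let $t'=t/(K+1)$ and let $H(\xi)=t'I+\xi D+YY^*$. By (2.3.1),
$$P(\xi)=M\bigl(H(\xi),\ t'I+G_1,\dots,\ t'I+G_K\bigr).$$
Here $t'$ is of order $n$ and $\|G_j\|=O(n)$. After division by $t'$, Lemma 3.3 applies whenever $0\le\xi\le n^{O(1)}$. If $m=0$, it gives an FPRAS for $\Phi=P(0)$.

Suppose that $m>0$. The ratio $c_m\xi^m/P(\xi)$ is the expectation, over the random coloring of Lemma 3.3, of the efficiently computable number
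$$\frac{\xi^m\,[s^m]\det H(s)[S_0]}{\det H(\xi)[S_0]}\in[0,1].$$
We know that $\xi_*\in\Xi_t$ and that $\xi_*\le c_{n-1}/c_n\le n^{O(1)}$. Cover this range by a geometric progression with ratio $1+1/n$. At the point nearest to $\xi_*$, we have $c_m\xi^m/P(\xi)\ge1/(e(n+1))$. We estimate this ratio at all points of the progression, select the largest estimate, and approximate $P(\xi)$ there. This yields an FPRAS for $\Phi=c_m$.

**(4.6) The algorithm.** We use the following result of Applegate and Kannan [AK91]. Let $f$ be a $\Lambda_1$-Lipschitz function on a cube of side $R$ in $\mathbb R^d$ such that
$$f\bigl(ax+(1-a)y\bigr)\ge af(x)+(1-a)f(y)-\beta\quad\text{for all }x,y\text{ and }0\le a\le1.\tag{4.6.1}$$
Then a Metropolis walk samples from the density proportional to $e^f$, within total variation distance $\epsilon$, in time polynomial in $d$, $R$, $\Lambda_1$, $e^\beta$ and $1/\epsilon$. Applying this to $sf$, with $s$ increasing from $0$ to $1$ in polynomially many steps, we can also approximate $\int e^f$. It suffices to know $f$ within a small inverse polynomial error, since the walks with exact and approximate values can then be coupled.

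The cube can be replaced by our body $\Omega$. Let $x_\Omega$ be the point of $\Omega$ nearest to $x$, found by convex programming. On a cube containing $\Omega$, put
$$\tilde f(x)=f(x_\Omega)-Q|x-x_\Omega|,$$
where $Q$ is a sufficiently large polynomial in $n$, $\Lambda_1$ and $1/\epsilon$. For $y\in\Omega$, we have $|x-y|^2\ge|x-x_\Omega|^2+|x_\Omega-y|^2$. Therefore $\tilde f$ differs by at most $\Lambda_1^2|x-x_\Omega|/Q\le1$ from
$$\max_{y\in\Omega}\bigl(f(y)-Q|x-y|\bigr),$$
and the latter function inherits (4.6.1). Since $\Omega$ contains the unit ball, integration along rays shows that the exterior of $\Omega$ contributes a fraction $O((d+n\Lambda_1)/Q)$ of $\int e^{\tilde f}$.

Our function $f$ has Lipschitz constant $n^{O(1)}$ on $\Omega$. Indeed, $\Phi$ is a sum of products of entries of $D$ and mixed determinants to which Lemma 3.2(2) and (3) apply. By Lemma 4.3, it satisfies (4.6.1) with $e^\beta=O(n)$, and by (4.5) it can be evaluated. So we can approximate $\int_\Omega e^f$ for any $t\in\mathcal I$.

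We have $0\le\partial_t\ln\Phi\le n/t=O(1)$ on $\mathcal I$, so the integral over $\mathcal I$ can be replaced by a Riemann sum with $O(n/\epsilon)$ terms. By Lemma 4.4, we obtain $d_\lambda(A)$ within relative error $\epsilon$ in polynomial time, provided $\epsilon\ge4e^{-cn}$.

For smaller $\epsilon$, we compute the immanant exactly. Dynamic programming over subsets finds the sum of $\prod_ia_{i\sigma(i)}$ over each cycle type, and the Murnaghan–Nakayama rule gives the characters. This takes time $2^{O(n)}=\epsilon^{-O(1)}$, which completes the proofs of Theorems 1.1 and 1.2. ∎

## 5. Proof of Theorem 1.3

**(5.1) The hard problem.** We use a theorem of Ebrahimnejad, Nagda and Oveis Gharan ([E+24], Theorems 1.5 and 1.6 for the complex field and $q=1$), which builds on [B+17]. For every fixed $\epsilon_0>0$, given a complex $h\times d$ matrix $V$ with $\|V\|\le1$, it is NP-hard to distinguish the following cases.

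- **Yes:** there is $x$ with $|x|^2=h$ and $|(Vx)_i|=1$ for all $i$.
- **No:** for every $x$,
$$\frac1h\sum_i|(Vx)_i|\le\Bigl(\frac{\sqrt\pi}2+\epsilon_0\Bigr)\frac{|x|}{\sqrt h}.$$

Let $r=\lceil2\kappa\rceil$, let $\omega$ be uniform on the unit sphere of $\mathbb C^r$, and let $\mu=\sqrt r\,\mathbf E|\omega_1|$. For a standard Gaussian $\zeta\in\mathbb C^r$, we have $\sqrt\pi/2=\mathbf E|\zeta_1|=\mathbf E|\zeta|\cdot\mathbf E|\omega_1|<\mu$. We fix $\epsilon_0$ so that
$$\nu=\bigl(\sqrt\pi/2+\epsilon_0\bigr)/\mu<1.$$

**(5.2) The reduction.** Fix $a$ with $1<a<\alpha(\kappa-1)$ and let
$$s_0=1-1/a,\qquad\varphi=\ln(1+as_0)-s_0=\max_{s\ge0}\bigl(\ln(1+as)-s\bigr)>0.$$
Take $n=(h+d)^2$, which we may assume to be large, and let $\lambda=\lambda(n)$. Put $\alpha_c=\lambda_c/n$ and $b=a/\alpha_1<\kappa-1$.

As in [E+24], we repeat the rows of $V$. Let $R=\lfloor\delta n/h\rfloor$ and $k=hR$, where the constant $0<\delta<\alpha/2$ is chosen below. The $n\times d$ matrix $L$ consists of $R$ copies of $\sqrt{b/R}\,V$, followed by $n-k$ zero rows. Then $A=I+LL^*\in\mathcal P_n(\kappa)$.

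By Lemma 2.4 with $m=0$,
$$d_\lambda(A)=\sum_{S\subset\{1,\dots,k\}}\frac{(n-|S|)!}{n!}\ \mathbf E\,M\bigl(G_1[S],\dots,G_{\lambda_1}[S]\bigr).$$
For a lower bound, we keep only the terms in which each $G_j$ receives at most one index, and use $(G_j)_{ii}\ge|z_{i1}|^2$. For an upper bound, we use Hadamard's inequality and the identity $\sum_j(G_j)_{ii}=\sum_c\lambda_c|z_{ic}|^2$. Since $v^se^{-s^2/v}\le v!/(v-s)!\le v^s$ for $s\le v/2$, we obtain
$$e^{-k^2/(\alpha n)}\ \mathbf E\prod_{i\le k}\bigl(1+\alpha_1|z_{i1}|^2\bigr)\le d_\lambda(A)\le e^{k^2/n}\ \mathbf E\prod_{i\le k}\Bigl(1+\sum_c\alpha_c|z_{ic}|^2\Bigr).\tag{5.2.1}$$

**(5.3) The Yes case.** Let $L_0=Lx/\sqrt h$. Then $L_0L_0^*\preceq LL^*$, and the first $k$ entries of $L_0$ have modulus $\sqrt{b/k}$. We apply Lemma 2.2 and then (5.2.1) with $L_0$ in place of $L$. For a standard Gaussian $\zeta\in\mathbb C$, we have $\Pr(|\zeta|^2\ge ks_0)=e^{-ks_0}$, so
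$$d_\lambda(A)\ge e^{-k^2/(\alpha n)}\,\mathbf E\Bigl(1+\frac{a|\zeta|^2}k\Bigr)^k\ge\exp\bigl(k(\varphi-\delta/\alpha)\bigr).\tag{5.3.1}$$

**(5.4) The No case.** Let $g_1,g_2,\dots\in\mathbb C^d$ be the columns of $g$. If $\lambda$ has fewer than $r$ parts, we add independent columns with $\alpha_c=0$.

For $c>r$, we have $\alpha_cb\le1/2$. Using $1+s+s'\le(1+s)e^{s'}$ for $s,s'\ge0$, we can remove these columns from the right-hand side of (5.2.1) at the cost of the factor
$$\prod_{c>r}\mathbf E\,e^{\alpha_cb|g_c|^2}=\prod_{c>r}(1-\alpha_cb)^{-d}\le e^{2\kappa d}.$$
For the remaining columns, set
$$s_i=\frac1R\sum_{c\le r}|(Vg_c)_i|^2\quad(1\le i\le h),\qquad\sigma=\frac1k\sum_{c\le r}|g_c|^2.$$
Then
$$d_\lambda(A)\le e^{\delta k+2\kappa d}\ \mathbf E\prod_{i\le h}(1+as_i)^R.\tag{5.4.1}$$

We write $\langle\cdot\rangle$ for the average over $i\le h$. As $\|V\|\le1$, we have $\langle s_i\rangle\le\sigma$. Apply the No hypothesis to $x=\sum_{c\le r}\omega_cg_c$ and average over $\omega$. Since $\mathbf E|(Vx)_i|=\mu\sqrt{Rs_i/r}$ and $\mathbf E|x|\le\sqrt{k\sigma/r}$, we get
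$$\langle\sqrt{s_i}\rangle\le\nu\sqrt\sigma.\tag{5.4.2}$$

The function $\varphi+s-\ln(1+as)$ is non-negative for $s\ge0$. It vanishes only at $s_0>0$, where its second derivative is positive, and it grows linearly at infinity. So it is at least $c_1(\sqrt s-\sqrt{s_0})^2$ for some constant $c_1>0$, and
$$\varphi+\sigma-\langle\ln(1+as_i)\rangle\ge\bigl(\sigma-\langle s_i\rangle\bigr)+c_1\bigl\langle(\sqrt{s_i}-\sqrt{s_0})^2\bigr\rangle.$$
If the right-hand side were sufficiently small, both $\langle\sqrt{s_i}\rangle$ and $\sqrt\sigma$ would be close to $\sqrt{s_0}$, contrary to (5.4.2). Hence it is at least a constant $c_2\in(0,\varphi)$ that depends only on $a$ and $\nu$. In other words,
$$\prod_{i\le h}(1+as_i)^R\le e^{k(\varphi-c_2)}e^{k\sigma}.$$

The density of $(g_1,\dots,g_r)$ is $\pi^{-rd}e^{-k\sigma}$. Choose a constant $\sigma_0$ such that $\ln(1+a\sigma)\le\sigma/2$ for $\sigma\ge\sigma_0$. The ball $\sigma\le\sigma_0$ has volume at most $(\pi k\sigma_0)^{rd}$. Outside this ball the product is at most $(1+a\sigma)^k\le e^{k\sigma/2}$, and $\mathbf E\,e^{k\sigma/2}=2^{rd}$. Thus (5.4.1) gives
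$$d_\lambda(A)\le\exp\bigl(k(\varphi-c_2+\delta)+O(d\ln k)\bigr).\tag{5.4.3}$$

We choose $\delta$ so that $\delta(1+1/\alpha)\le c_2/2$. Since $d\le\sqrt n$, the bounds (5.3.1) and (5.4.3) differ by a factor of at least $e^{c_2\delta n/3}$ for large $n$.

Finally, we may replace $A$ by a matrix $A'\in\mathcal P_n(\kappa)$ with rational real and imaginary parts such that $A\preceq A'\preceq(1+n^{-2})A$. By Lemma 2.2, this changes the immanant by a factor of at most $e^{1/n}$. Theorem 1.3 follows with $c=c_2\delta/8$. ∎

Corollary 1.4 follows at once from Theorems 1.2 and 1.3.

## References

[A+17] N. Anari, L. Gurvits, S. Oveis Gharan and A. Saberi, *Simply exponential approximation of the permanent of positive semidefinite matrices*, FOCS 2017.

[A+21] Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong, *Fractionally log-concave and sector-stable polynomials: counting planar matchings and more*, STOC 2021.

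[AE26] N. Anari and F. Ebrahimnejad, *Optimal $e^{(\gamma+o(1))n}$-approximation of the permanent of positive semidefinite matrices*, arXiv:2605.21946.

[AK91] D. Applegate and R. Kannan, *Sampling and integration of near log-concave functions*, STOC 1991.

[B+17] J. Briët, O. Regev and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, Theory of Computing 13 (2017).

[Ba99] A. Barvinok, *Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor*, Random Structures & Algorithms 14 (1999).

[Ba08] A. Barvinok, *Enumerating contingency tables via random permanents*, Combinatorics, Probability and Computing 17 (2008).

[Ba20] A. Barvinok, *A remark on approximating permanents of positive definite matrices*, arXiv:2005.06344.

[BB08] J. Borcea and P. Brändén, *Applications of stable polynomials to mixed determinants: Johnson's conjectures, unimodality, and symmetrized Fischer products*, Duke Mathematical Journal 143 (2008).

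[C+21] Z. Chen, K. Liu and E. Vigoda, *Spectral independence via stability with applications to Holant-type problems*, FOCS 2021.

[Cu21] R. Curticapean, *A full complexity dichotomy for immanant families*, STOC 2021.

[E+24] F. Ebrahimnejad, A. Nagda and S. Oveis Gharan, *On approximability of the permanent of PSD matrices*, arXiv:2404.10959.

[F+22] W. Feng, H. Guo, Y. Yin and C. Zhang, *Rapid mixing from spectral independence beyond the Boolean domain*, ACM Transactions on Algorithms 18 (2022).

[GG81] C. D. Godsil and I. Gutman, *On the matching polynomial of a graph*, in: Algebraic Methods in Graph Theory, North-Holland, 1981.

[Gu08] L. Gurvits, *Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all*, Electronic Journal of Combinatorics 15 (2008).

[Ja97] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

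[Me23] A. Meiburg, *Inapproximability of positive semidefinite permanents and quantum state tomography*, Algorithmica 85 (2023).
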